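# A Randomized (1.463… + ε)-Approximation for Facility Location on Sparse Graphs in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha_*=1.463\ldots$ be the inapproximability threshold of metric uncapacitated facility location. For every fixed $\varepsilon>0$, we give a randomized algorithm that finds an $(\alpha_*+\varepsilon)$-approximate solution with high probability in $\tilde O(m)$ time, when the metric is given by an undirected graph of size $m$ with nonnegative edge lengths. The best factor previously known in this time was $1.52+\varepsilon$, and the known algorithms that reach the threshold take at least quadratic time. Our algorithm accesses the metric only through polylogarithmically many approximate shortest-path computations. It also attains the bifactor guarantee $(\gamma,1+2e^{-\gamma})$, up to a factor $1+\varepsilon$, for every fixed $\gamma\ge1$. The analysis uses a recent comparison inequality of OpenAI.

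**Keywords:** approximation algorithms, facility location, sparse graphs, linear programming, randomized rounding

## 1 Introduction

An instance of the metric uncapacitated facility location problem (UFLP) consists of $n_f$ facilities with opening costs and $n_c$ clients, all in one metric space. We must choose facilities to open so as to minimize the opening cost plus the total distance from the clients to their nearest open facilities. Often the metric is the shortest-path metric of a network. The size $m$ of the input can then be far smaller than the number of facility–client pairs, and a fast algorithm cannot afford to list the distances.

The first constant factor for UFLP is due to Shmoys, Tardos and Aardal [15]. Guha and Khuller [8] identified the barrier $\alpha_*=1.463\ldots$, the root of $\alpha=1+2e^{-\alpha}$. Achieving any smaller constant is NP-hard (see [18]). Mahdian, Ye and Zhang [12] obtained 1.52 by combining cost scaling with the greedy algorithm of Jain, Mahdian and Saberi [10]. Using work of Thorup [16], they also obtained $1.52+\varepsilon$ in quasi-linear time on graphs.

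The polynomial-time factor later fell to 1.5 [4] and 1.488 [11]. In 2026 it reached $\alpha_*+\varepsilon$, as a consequence (observed in [6]) of OpenAI's analysis [13] of iterative randomized rounding [5]. Hajiaghayi, Mahdian and Mirrokni [9] then removed the $\varepsilon$, and separately obtained $\alpha_*+\varepsilon$ in quadratic time. Quadratic time is necessary for algorithms that ask for one distance at a time and output an assignment [3, 9], but this lower bound does not apply to graphs. To our knowledge, $1.52+\varepsilon$ has remained the best factor in quasi-linear time on graphs. Table 1 compares these results.

| approx. factor | reference | running time on graphs (fixed $\varepsilon$) |
|---|---|---|
| $3+o(1)$ | Thorup [17] | $\tilde O(m)$ |
| 1.62 | Thorup [16] | $\tilde O(m)$ |
| $1.52+\varepsilon$ | Mahdian, Ye and Zhang [12] | $\tilde O(m)$ |
| 1.5 | Byrka and Aardal [4] | polynomial |
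| 1.488 | Li [11] | polynomial |
| $\alpha_*+\varepsilon$ | OpenAI [13], see [6] | polynomial |
| $\alpha_*-\Omega(n_f^{-1/2})$ | Hajiaghayi et al. [9] | $O(n_f^2n_c)$, given the distances |
| $\alpha_*+\varepsilon$ | Hajiaghayi et al. [9] | $O(n_f^2+n_fn_c)$, given the distances |
| $\alpha_*+\varepsilon$ | this paper | $\tilde O(m)$, randomized |

Table 1: Approximation factors and running times for UFLP

We show that the threshold factor and quasi-linear time can be had together. For fixed $\varepsilon$, our algorithm runs Dijkstra's algorithm polylogarithmically many times and returns an $(\alpha_*+\varepsilon)$-approximate solution with high probability. The constant $\alpha_*$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. More generally, the algorithm comes within $1+\varepsilon$ of any fixed point of the bifactor lower-bound curve of [10]. Approximate shortest paths suffice, so for polynomially bounded positive integer lengths we also obtain parallel and streaming algorithms with the same factor.

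Two obstacles have to be overcome. The first is that the LP relaxation has $n_fn_c$ variables, which is too many even for a solver that is nearly linear in the size of the LP [19]. We keep only the opening variables and update them multiplicatively, using truncated gradients as in positive LP solvers [1]. We show that $O(\varepsilon^{-3}\log(m/\varepsilon))$ updates suffice. Each is computed from estimates of ball sizes, in the manner of Cohen [7] and Thorup [16, 17].

The second obstacle is the rounding. The procedures of [9, 13] use a coefficient for each pair of facilities. Our main new observation is that a whole random set of facilities can play the role of a single opened facility. Each facility reacts only to its distance from the set, and calibrates its reaction on independent trial sets. The shape of the reaction, the potential function, and the inequality that controls it come from [13], in the form given in [9].

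Section 2 fixes the model and states that inequality. Section 3 describes and analyzes the algorithm. Section 4 extends it to linear and concave opening costs, and Section 5 lists open questions. One calculation is deferred to the Appendix.

## 2 Preliminaries

**Definition 1** An instance of UFLP has nonempty sets $\mathcal F$ of facilities and $\mathcal C$ of clients, and opening costs $f_i\ge0$. The disjoint union $V$ of $\mathcal F$ and $\mathcal C$ has $n$ points and carries a metric $d$, in which distinct points may be at distance zero. A solution is a nonempty set $S\subseteq\mathcal F$, and
$$\mathrm{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in\mathcal C}d(j,S).$$
The minimum cost is denoted by OPT.

In the *sparse graph model*, the points sit at vertices of a connected undirected graph with nonnegative edge lengths, and $d$ is the shortest-path distance. We let $m$ be the total number of vertices, edges and points. An explicit matrix of connection costs is the special case of a complete bipartite graph.

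A *fractional solution* is a pair $(x,y)$ with $0\le x_{ij}\le y_i\le1$ and $\sum_ix_{ij}=1$ for every client $j$. Its facility cost is $F=\sum_if_iy_i$ and its connection cost is $C=\sum_{i,j}x_{ij}d(i,j)$. Let LP be the minimum of $F+C$. Write $B(v,r)$ for the closed ball, $y(X)=\sum_{i\in X\cap\mathcal F}y_i$, and $t^+=\max(t,0)$. If $y(\mathcal F)\ge1$, assigning $j$ to its nearest unit of $y$ costs
$$c_j(y)=\int_0^\infty\bigl(1-y(B(j,r))\bigr)^+dr .$$
We put $F(y)=\sum_if_iy_i$ and $C(y)=\sum_jc_j(y)$.

**Definition 2** For $\gamma\ge1$, let $Z_\gamma$ be the minimum of $\gamma F+(1+2e^{-\gamma})C$ over all fractional solutions.

A bound in terms of $Z_\gamma$ is a bifactor guarantee, in the sense of [12], against all solutions at once. Note that $Z_\gamma\ge\mathrm{LP}$ and $Z_{\alpha_*}=\alpha_*\mathrm{LP}$.

**Definition 3** An *$\eta$-query* takes a nonempty set $X\subseteq V$. For every $v\in V$ it returns a number $\tilde d(v,X)$ and a witness $\sigma(v)\in X$ such that
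$$d(v,\sigma(v))\le\tilde d(v,X)\le(1+\eta)\,d(v,X).$$
Answers to different queries need not be consistent. We set $\tilde d(v,\emptyset)=d(v,\emptyset)=\infty$.

In a graph, one run of Dijkstra's algorithm from the set $X$ answers a query exactly.

Arithmetic on reals, including exponentials and logarithms, and biased coin tosses have unit cost. "With high probability" means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance. The notation $\tilde O$ hides polylogarithmic factors.

For weights $w\ge0$ on $V$, let $H(w)$ be the random set that contains each $v$ independently with probability $1-e^{-w_v}$. It misses a set $X$ with probability $e^{-w(X)}$.

For $\theta,\omega\in[0,1]$ define, following [9, 13],
$$A(\theta)=1+2\int_0^1(1-e^{-t\theta})\,dt,\qquad P(\theta)=\tfrac12A'(\theta),\qquad a(\theta,\omega)=A(\theta)+2P(\theta)(\omega-\theta).$$
The function $A$ is smooth, increasing and concave, with $A(0)=1$ and $A(1)=1+2/e$. We have $\frac14<P\le\frac12$ and $1\le a\le2$. Since $\theta A(\theta)=3\theta-2+2e^{-\theta}$,
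$$(1+\theta)A+\theta A'=1+3\theta,\qquad\text{and hence}\qquad 3-A-(2+\theta)A'=\theta A''. \tag{1}$$

Apart from standard facts of probability, the following is the only outside result that our main theorem needs.

**Theorem A** (OpenAI [13, Theorem 4.1], as stated and proved in [9, Definition 3.2 and Theorem 3.4]). *Let $\theta\in[0,1]$ and $\omega\in(0,1]$. Put $P=P(\theta)$, $\mu=A(\theta)-1-2\theta P$, and $a=a(\theta,\omega)=1+\mu+2P\omega$. Let $i,t$ be independent indices with a common distribution on a finite set. Suppose that $D_i\ge0$, $\mathbb E_iD_i=1$, $\mathcal R_i\ge0$, $q_{ti},s_i\in[0,1]$, and*
$$\mathcal R_i(1-Pq_{ti})\le D_i+D_t\quad\text{whenever }q_{ti}<1. \tag{2}$$
*Put $\rho_i=\mathbb E_tq_{ti}$ and*
$$\begin{aligned}\mathcal E=\mathbb E_i\Bigl[&(1-Ps_i)\bigl((1-\rho_i)\mathcal R_i-D_i-1\bigr)+\rho_i\bigl(\mu D_i+(2-s_i)P\omega(D_i+1)\bigr)\\&-\mathbb E_t(1-q_{ti})(D_t-aD_i)^+\Bigr].\end{aligned}$$
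*Then $\mathcal E\le2P(\omega-\theta)^2/\omega$.*

## 3 The uncapacitated facility location algorithm

### 3.1 Outline of the algorithm

The algorithm repeatedly improves a solution $S_0$. An improvement step has two phases.

The *first* phase computes a fractional solution. Each client announces a budget, roughly the radius within which it sees one unit of opening. It offers each facility the part of the budget that exceeds their distance. A facility raises its opening variable if the offers exceed its cost, and lowers it otherwise. Offers can be enormous, which would normally force tiny steps. However, a facility can receive enormous offers in only a small fraction of the iterations. We use $S_0$ to cap the budgets, so that these iterations cost only $O(\varepsilon)\,\mathrm{cost}(S_0)$.

The *second* phase rounds the fractional solution. In each round we open a random set of facilities, sampled at rate about $\varepsilon$ from the remaining opening variables. Every facility then gives up a fraction of its variable, depending on its distance from that set. The fraction has mean about $\varepsilon$, so the variables given up pay for the facilities opened.

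With constant accuracy, an improvement step reduces a large cost geometrically. We can therefore start from a very crude solution, reach a constant factor in $O(\log n)$ steps, and finish with one accurate step.

**Theorem 1** *Fix $\gamma\ge1$. For every $0<\varepsilon\le\frac12$ there is a randomized algorithm for UFLP that, with high probability, returns a solution of cost at most $(1+\varepsilon)Z_\gamma$. With $L=\log(n/\varepsilon)$, it accesses the metric only through $O(\varepsilon^{-7}L^5)$ $\eta$-queries, where $\eta=\Theta(\varepsilon^2)$, and performs $O(\varepsilon^{-7}nL^6)$ other operations. For $\gamma=\alpha_*$ the cost is at most $(1+\varepsilon)\alpha_*\mathrm{LP}$.*

We prove the bound $(1+O(\varepsilon))Z_\gamma$, from which the theorem follows by rescaling $\varepsilon$. We assume that $1/\varepsilon$ is an integer and at least 10. All queries have $\eta=\varepsilon^2/10$, although only Lemma 6 needs more than $\eta\le\varepsilon$. Each estimate below fails with probability $(\varepsilon/n)^{c'}$ for a constant $c'$ of our choice, so a union bound covers all of them.

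### 3.2 Sampling and estimation

The first lemma is a version of size estimation by sampling [7].

**Lemma 2** *Given weights $w\ge0$ and a level $\nu>0$, we can use $O(\varepsilon^{-2}L)$ queries to compute numbers $R_\nu(v)\in[0,\infty]$ such that, with high probability, for all $v\in V$ and all finite $r\ge0$:*

*(i) if $R_\nu(v)\le r$, then $w(B(v,r))\ge(1-\varepsilon)\nu$;*

*(ii) if $w(B(v,r))\ge\nu$, then $R_\nu(v)\le(1+\varepsilon)r$.*

**Proof.** Query an odd number $\Theta(\varepsilon^{-2}L)$ of independent copies of $H(cw)$, where $c=\ln2/((1-\varepsilon/2)\nu)$. Let $R_\nu(v)$ be the median of the answers at $v$.

Let $r^-$ and $r^+$ be the least radii at which the ball around $v$ has weight at least $(1-\varepsilon)\nu$ and at least $\nu$, respectively, or $\infty$ if there is no such radius. A sample contains a point at distance less than $r^-$ with probability at most $\frac12-\Omega(\varepsilon)$. If $r^+$ is finite, a sample meets $B(v,r^+)$ with probability at least $\frac12+\Omega(\varepsilon)$. By Hoeffding's inequality, the median of the true distances lies in $[r^-,r^+]$ with high probability. Then $r^-\le R_\nu(v)\le(1+\varepsilon)r^+$, which gives both claims. ∎

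**Lemma 3** *Given client budgets $\alpha_j\ge0$ that take at most $K$ distinct values, we can use $O(K\varepsilon^{-3}L^2)$ queries to compute numbers $g_i$ such that, with high probability, for every facility $i$,*
$$(1-2\varepsilon)\sum_j\bigl(\alpha_j-(1+\varepsilon)d(i,j)\bigr)^+\le g_i\le\sum_j\bigl(\alpha_j-d(i,j)\bigr)^+. \tag{3}$$

**Proof.** By additivity it suffices to treat a set $X$ of clients with a common budget $\alpha$. Apply Lemma 2 to the indicator of $X$ at all levels $\nu=(1+\varepsilon)^k\le n$, $k\ge0$. For a facility $i$, put
$$N(r)=|X\cap B(i,r)|,\qquad \hat N(r)=(1-\varepsilon)\max\{\nu:R_\nu(i)\le r\},$$
where an empty maximum is zero. By (i), $\hat N(r)\le N(r)$. Applying (ii) to the largest level not exceeding $N(r/(1+\varepsilon))$, if this count is positive, gives $\hat N(r)\ge(1-2\varepsilon)N(r/(1+\varepsilon))$. Hence $g_i=\int_0^\alpha\hat N(r)\,dr$ satisfies (3). ∎

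The next lemma is used only in the analysis.

**Lemma 4** *Let $0\le u\le w$ with $u(V)>0$. Using auxiliary randomness, one can define disjoint events $E_t\subseteq\{t\in H(w)\}$, for $t\in V$, with $\Pr[E_t]=(1-e^{-u(V)})\,u_t/u(V)$.*

**Proof.** At each $t$, place independent Poisson numbers of red and blue tokens, with means $u_t$ and $w_t-u_t$. The occupied points form $H(w)$. If there is a red token, choose one uniformly, and let $E_t$ be the event that it lies at $t$. ∎

### 3.3 Computing a fractional solution

Query the given solution $S_0$, and put $e_j=\tilde d(j,S_0)$ and $U=\sum_{s\in S_0}f_s+\sum_je_j$. Then $\mathrm{LP}\le U\le(1+\varepsilon)\,\mathrm{cost}(S_0)$. If $U=0$, we return the indicator vector of $S_0$.

Otherwise let $J_s$ be the set of clients whose witness is $s$, and ignore those $s$ for which it is empty. Define
$$\ell_s=\frac{f_s+\sum_{j\in J_s}e_j}{|J_s|},\qquad p_j=e_j+3\ell_s\quad(j\in J_s).$$
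Thus $\sum_jp_j\le4U$. Let $c^p_j(y)$ be the integral defining $c_j(y)$, restricted to $[0,p_j]$, and let $C^p=\sum_jc_j^p$. This amounts to letting client $j$ pay a penalty $p_j$ per unit of unserved demand. Penalties followed by a repair step also appear in [9], where they are derived from Mettu–Plaxton radii.

**Phase 1**

1. Put $\beta=\varepsilon U/n$, $f_i'=f_i+\beta$, $y_i^0=\beta/f_i'$, and $T=\lceil\varepsilon^{-3}\ln(4n/\varepsilon)\rceil$.

2. For $t=0,\dots,T-1$:

   (a) Apply Lemma 2 to $y^t$ at level 1. Let $\alpha_j^t$ be $\min\{p_j,R_1(j)/(1+\varepsilon)\}$, rounded down to the grid $\{0\}\cup\{\beta(1+\varepsilon)^k:k\ge0\}$.

   (b) Compute $g_i^t$ from these budgets by Lemma 3, and put $h_i^t=\min\{g_i^t/f_i',\,1/\varepsilon\}$.

   (c) Set $y_i^{t+1}=y_i^t\bigl(1+\varepsilon^2(h_i^t-1)\bigr)$.

3. Let $\bar y$ be the average of $y^0,\dots,y^{T-1}$. Apply Lemma 2 to $\bar y$ at the levels $\varepsilon,2\varepsilon,\dots,1$. For each $s$, add
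$$\xi_s=1-(1-\varepsilon)\max\{\nu:R_\nu(s)\le3\ell_s\}$$
to coordinate $s$, where an empty maximum is zero. Truncate all coordinates at 1 and return the resulting vector $y$.

**Lemma 5** *Phase 1 makes $O(\varepsilon^{-7}L^4)$ queries. With high probability, $y(\mathcal F)\ge1$ and*
$$F(y)+C(y)\le\mathrm{LP}+O(\varepsilon)\,\mathrm{cost}(S_0).$$

**Proof.** The budgets are at most $4U$, so they take $O(L/\varepsilon)$ values. This gives the query bound. Assume now that all estimates succeed, and write avg for the average over $t=0,\dots,T-1$.

*The budgets pay for the iterates.* Fix $t$ and $j$. By Lemma 2(ii), $y^t(B(j,r))<1$ for $r<\alpha_j^t$. Therefore
$$\int_0^{\alpha_j^t}\bigl(1-y^t(B(j,r))\bigr)^+dr+\sum_iy_i^t\bigl(\alpha_j^t-d(i,j)\bigr)^+=\alpha_j^t. \tag{4}$$
By Lemma 2(i), the integrand is at most $\varepsilon$ for $r\ge R_1(j)$. Also $\min\{p_j,R_1(j)\}-\alpha_j^t\le2\varepsilon p_j+\beta$. So extending the integral to $p_j$ adds at most $3\varepsilon p_j+\beta$.

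Put $G_t=\sum_{i,j}y_i^t(\alpha_j^t-d(i,j))^+$. Summing over clients gives
$$C^p(y^t)+G_t\le\sum_j\alpha_j^t+13\varepsilon U,$$
and (4) also shows that $G_t\le4U$.

Let $F_t=\sum_if_i'y_i^t$. The upper bound in (3) gives $F_{t+1}\le F_t+\varepsilon^2(G_t-F_t)$. Since $F_0\le\varepsilon U$, induction gives $F_t\le4U$ for all $t$. Telescoping gives
$$\operatorname{avg}F_t\le\operatorname{avg}G_t+F_0/(\varepsilon^2T)\le\operatorname{avg}G_t+\varepsilon U.$$
As $C^p$ is convex, we conclude that
$$F(\bar y)+C^p(\bar y)\le\operatorname{avg}\sum_j\alpha_j^t+14\varepsilon U. \tag{5}$$

*The budgets are small on average.* From $F_T\le4U$ we get $y_i^T/y_i^0\le4n/\varepsilon$. For $0\le h\le1/\varepsilon$,
$$\ln\bigl(1+\varepsilon^2(h-1)\bigr)\ge\ln(1+\varepsilon^2h)+\ln(1-\varepsilon^2)\ge\varepsilon^2\bigl((1-\varepsilon)h-1-\varepsilon\bigr).$$
Summing over $t$ and using the choice of $T$, we obtain
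$$\operatorname{avg}h_i^t\le\frac{1+2\varepsilon}{1-\varepsilon}\le1+4\varepsilon.$$
In particular, for each $i$, we have $h_i^t=1/\varepsilon$ in at most a $2\varepsilon$ fraction of the iterations.

Let $(x^*,y^*)$ be an optimal fractional solution. When $h_i^t<1/\varepsilon$, the lower bound in (3) and the constraints $x_{ij}^*\le y_i^*$ give
$$\sum_jx_{ij}^*\alpha_j^t\le(1+\varepsilon)\sum_jx_{ij}^*d(i,j)+\frac{y_i^*f_i'h_i^t}{1-2\varepsilon}.$$
In the other iterations the left side is at most $\sum_jx_{ij}^*p_j$. Average over $t$ and sum over $i$. Since $\sum_ix^*_{ij}=1$ and $\sum_i\beta y_i^*\le\varepsilon U$,
$$\operatorname{avg}\sum_j\alpha_j^t\le\frac{1+4\varepsilon}{1-2\varepsilon}(\mathrm{LP}+\varepsilon U)+2\varepsilon\sum_jp_j\le\mathrm{LP}+O(\varepsilon)U. \tag{6}$$

*The repair is almost free.* By Lemma 2(i), after Step 3 the ball $B(s,3\ell_s)$ has mass at least 1. Hence so does $B(j,p_j)$ for every $j\in J_s$. Thus $y(\mathcal F)\ge1$ and $C(y)=C^p(y)$.

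Let $M_s=\min\{1,\bar y(B(s,2\ell_s))\}$. By Lemma 2(ii), every level $\nu\le M_s$ has $R_\nu(s)\le3\ell_s$. It follows that $\xi_s\le1-M_s+2\varepsilon$.

For $j\in J_s$ and $e_j\le r\le2\ell_s-e_j$, we have $s\in B(j,r)\subseteq B(s,2\ell_s)$. On this interval, the repair lowers the integrand of $c_j^p$ by at least $(\xi_s-2\varepsilon)^+$. The intervals of the clients in $J_s$ have total length at least
$$\sum_{j\in J_s}(2\ell_s-2e_j)=2f_s.$$
So the savings cover all but $2\varepsilon f_s$ of the added opening cost $\xi_sf_s$. Truncation at 1 changes no connection cost. Therefore
$$F(y)+C(y)\le F(\bar y)+C^p(\bar y)+2\varepsilon U,$$
and the lemma follows from (5) and (6). ∎

### 3.4 Rounding the fractional solution

For a given $P\in(\frac14,\frac12]$, we use a family of *rules* $\kappa_\tau:[0,\infty]\to[0,1]$, indexed by $\tau\ge-1$:
$$\kappa_\tau(x)=\begin{cases}\min\{1,\ (1-x/\tau)^+/P\}&\text{if }\tau>0,\\ (1+\tau)\,\mathbf 1[x=0]&\text{if }-1\le\tau\le0.\end{cases}$$
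The first case is the tapered rule of [9, 13], and the second handles ties at distance zero. The value $\kappa_\tau(x)$ is nonincreasing in $x$, is continuous and nondecreasing in $\tau$, and vanishes at $x=\infty$.

**Phase 2** (input: $y\in[0,1]^{\mathcal F}$ with $y(\mathcal F)\ge1$)

1. Put $z=y$, $S=\emptyset$, $\lambda=-\ln(1-\varepsilon)$, and $\theta_k=(1-\varepsilon)^k$.

2. For $k=1,2,\dots$, as long as $z(\mathcal F)\ge1$, perform the following round with $P=P(\theta_k)$.

   (a) *Calibration.* Query $\Theta(\varepsilon^{-3}L)$ independent copies $H'$ of $H(\lambda z)$. For each facility $i$, choose $\tau_i$ so that the average of $\kappa_{\tau_i}(\tilde d(i,H'))$ over these copies is $\varepsilon-\varepsilon^2$.

   (b) *Opening.* Draw a fresh copy $H$ of $H(\lambda z)$, add it to $S$, and query it. For each $i$, put $X_i=\kappa_{\tau_i}(\tilde d(i,H))$ and replace $z_i$ by $(1-X_i)z_i$.

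3. Add at most one more facility to $S$, choosing $i$ with probability $z_i$.

4. Add an independent copy of $H((\gamma-1)y)$ to $S$.

Steps 3 and 4 follow the final opening and the random augmentation of [9]. Step 4 takes the place of the greedy augmentation in [12].

**Lemma 6** *With high probability, calibration finds parameters for which, conditionally on everything before the opening step,*
$$\varepsilon-2\varepsilon^2\le\mathbb EX_i\le\varepsilon\qquad\text{for all }i. \tag{7}$$

**Proof.** Let $\psi(\tau)=\mathbb E\,\kappa_\tau(d(i,H))$, with the true distance. This function is continuous and nondecreasing, and $\psi(-1)=0$. For large $\tau$ it equals
$$\Pr[H\ne\emptyset]=1-(1-\varepsilon)^{z(\mathcal F)}\ge\varepsilon.$$
Choose $\tau^-<\tau^+$ with $\psi(\tau^-)=\varepsilon-1.5\varepsilon^2$ and $\psi(\tau^+)=\varepsilon$.

Replacing a true distance by a reported one never raises $\kappa_\tau$, and lowers it by at most $\eta/P\le0.4\varepsilon^2$. So every $\tau_i\in[\tau^-,\tau^+]$ satisfies (7).

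By Chernoff's bound, with high probability the sample averages at $\tau^-$ and $\tau^+$, computed with true distances, are within $0.1\varepsilon^2$ of their means. The average used by the algorithm is then below $\varepsilon-\varepsilon^2$ at $\tau^-$ and above it at $\tau^+$. Hence the calibration equation has a solution, and all its solutions lie in $[\tau^-,\tau^+]$. ∎

Define the *ideal run* to be Phase 2 with any failed calibration replaced by the choice $\tau_i=\tau^+$. In this run (7) always holds. Each round then multiplies $z(\mathcal F)$ by at most $1-\varepsilon/2$ in expectation, so more than $k$ rounds occur with probability at most $n(1-\varepsilon/2)^k$.

The actual algorithm gives up, and returns an arbitrary solution, if a calibration equation has no solution or if a limit of $\Theta(L/\varepsilon)$ rounds is exceeded. It makes $O(\varepsilon^{-4}L^2)$ queries and agrees with the ideal run with high probability.

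To bound the connection cost, fix a client $j$ and write $d_i=d(i,j)$. The analysis maintains a vector $u$ with $0\le u\le z$, initially the assignment of $j$ to its nearest unit of $y$. It also maintains $b=\min\{d(j,S),\operatorname{diam}V\}$. We use the potential of [9, 13]:
$$\phi_\theta(u,b)=a(\theta,\omega)\,W+(1-\omega)\,b,\qquad\text{where }\ \omega=\sum_iu_i\le1,\quad W=\sum_iu_id_i.$$

**Lemma 7** *Consider an opening step with $P=P(\theta)$ in which (7) holds, and let $b'$ be the new value of $b$. Using auxiliary randomness, one can define $u'$ with $0\le u_i'\le(1-X_i)u_i$ such that*
$$\mathbb E\,\phi_\theta(u',b')\le\phi_\theta(u,b)+\varepsilon\,\theta A''(\theta)(\omega-\theta)\,W+8\varepsilon^2W.$$

**Proof.** The proof is given in Appendix A. ∎

**Lemma 8** *The output $S$ of the ideal run satisfies, for every facility $i$ and client $j$,*
$$\Pr[i\in S]\le(\gamma+O(\varepsilon))\,y_i,\qquad\mathbb E\,d(j,S)\le(1+2e^{-\gamma}+O(\varepsilon))\,c_j(y).$$

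**Proof.** In a round, facility $i$ opens with probability at most $\lambda z_i$, and the expected decrease of $z_i$ is at least $(\varepsilon-2\varepsilon^2)z_i$. The ratio of these two bounds is $1+O(\varepsilon)$. Step 3 opens $i$ with probability equal to what remains of $z_i$, and Step 4 opens it with probability at most $(\gamma-1)y_i$. This proves the first claim.

For the second, update $u$ as in Lemma 7, which preserves $u\le z$. Let $W_k$ be the value of $W$ after round $k$, and let $\phi_k$ be the potential at that time with parameter $\theta_k$.

We have $\partial_\theta a(\theta,\omega)=A''(\theta)(\omega-\theta)$ and $\theta_{k-1}-\theta_k=\varepsilon\theta_k+O(\varepsilon^2)$. So changing the parameter from $\theta_{k-1}$ to $\theta_k$ just before round $k$ changes the potential by
$$-\varepsilon\,\theta_kA''(\theta_k)(\omega-\theta_k)\,W_{k-1}+O(\varepsilon^2)W_{k-1}.$$
This cancels the first-order term in Lemma 7. Conditionally on the past, whenever round $k$ takes place,
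$$\mathbb E\,\phi_k\le\phi_{k-1}+O(\varepsilon^2)W_{k-1},\qquad\mathbb E\,W_k\le(1-\varepsilon/2)W_{k-1}.$$
Thus $\phi_k+c\varepsilon W_k$, stopped when the loop ends, is a nonnegative supermartingale for a suitable absolute constant $c$. Initially $\omega=\theta_0=1$, so its initial value is $(1+2/e+c\varepsilon)c_j(y)$. The loop ends almost surely, and by Fatou's lemma this value bounds the expected final potential.

When the loop ends, $S$ is nonempty, because $z$ decreases only when $H\neq\emptyset$. Hence $b=d(j,S)$. Since $u\le z$ and $a\ge1$, the expected distance after Step 3 is at most $W+(1-\omega)b\le\phi$.

Finally, apply Lemma 4 to Step 4, using $\gamma-1$ times the initial assignment of $j$ (there is nothing to do if $\gamma=1$). Independently of the earlier steps, with probability $1-e^{1-\gamma}$ this singles out an open facility at expected distance $c_j(y)$. Therefore
$$\mathbb E\,d(j,S)\le\Bigl(1-e^{1-\gamma}+e^{1-\gamma}\bigl(1+\tfrac2e+c\varepsilon\bigr)\Bigr)c_j(y)\le(1+2e^{-\gamma}+c\varepsilon)\,c_j(y).\qquad∎$$

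### 3.5 Proof of Theorem 1

*One improvement step.* Put $\gamma'=1+2e^{-\gamma}$. Given $S_0$, run Phase 1 with all opening costs multiplied by $\gamma/\gamma'$. By Lemma 5, with high probability,
$$\gamma F(y)+\gamma'C(y)\le Z_\gamma+O(\varepsilon)\,\mathrm{cost}(S_0).$$
By Lemma 8 and Markov's inequality, an ideal run of Phase 2 costs at most $(1+O(\varepsilon))(\gamma F(y)+\gamma'C(y))$ with probability at least $\varepsilon/(1+\varepsilon)$. This holds whatever happened in earlier runs.

Run Phase 2 a total of $\Theta(L/\varepsilon)$ times. Estimate the cost of each output within a factor $1+\varepsilon$ by one query, and keep the output $S_1$ with the smallest estimate. With high probability,
$$\mathrm{cost}(S_1)\le(1+c_\gamma\varepsilon)Z_\gamma+c_\gamma\varepsilon\,\mathrm{cost}(S_0), \tag{8}$$
where $c_\gamma$ depends only on $\gamma$. The step makes $O(\varepsilon^{-7}L^4)$ queries.

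*A starting solution.* Number the facilities so that $f_1\le\dots\le f_{n_f}$, and let $\mathcal F_k$ consist of the first $k$. Call $k$ *good* if a query on $\mathcal F_k$ reports distance at most $f_k$ for every client, and *bad* otherwise. Declare $0$ bad and $n_f+1$ good. Bisection finds a bad index $k$ with $k+1$ good in $O(\log n)$ queries; it does not need goodness to be monotone.

Fix an optimal solution. If it is contained in $\mathcal F_k$, then every client is within OPT of $\mathcal F_k$. As $k$ is bad, $f_k\le2\,\mathrm{OPT}$, so $\mathrm{cost}(\mathcal F_k)\le2n\,\mathrm{OPT}$. Otherwise $k<n_f$ and $f_{k+1}\le\mathrm{OPT}$. As $k+1$ is good, $\mathrm{cost}(\mathcal F_{k+1})\le n\,\mathrm{OPT}$. Choosing among these at most two sets by estimated cost gives a solution of cost at most $4n\,\mathrm{OPT}$.

Moreover $\mathrm{OPT}\le n\,\mathrm{LP}$, because for each client $j$ and an optimal fractional solution $(x^*,y^*)$,
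$$\min_i\bigl(f_i+d(i,j)\bigr)\le\sum_ix_{ij}^*\bigl(f_i+d(i,j)\bigr)\le\mathrm{LP}.$$
So the starting solution costs at most $4n^2Z_\gamma$.

*Iteration.* Fix a constant accuracy $\varepsilon_0$ with $c_\gamma\varepsilon_0\le\frac12$. We may assume $\varepsilon\le\varepsilon_0$. By (8), after $k$ improvement steps with accuracy $\varepsilon_0$ the cost is at most $(3+4n^22^{-k})Z_\gamma$. Thus $O(\log n)$ steps, using $O(L^5)$ queries in all, bring it down to $4Z_\gamma$. One more step with accuracy $\varepsilon$ gives cost $(1+O(\varepsilon))Z_\gamma$.

*Other operations.* The calibration average is linear in $\tau$ for $\tau\le0$. For $\tau>0$ it is piecewise linear in $1/\tau$, with at most two breakpoints per sample. So $\tau_i$ is found by sorting the breakpoints and bisecting. Everything else consists of sampling, sorting, sums and coordinatewise arithmetic. The total is $O(nL)$ operations per query. ∎

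### 3.6 Running time

**Corollary 9** *In the sparse graph model, for every $0<\varepsilon\le\frac12$, a randomized algorithm finds an $(\alpha_*+\varepsilon)$-approximate solution of UFLP with high probability, together with an assignment of the clients, in time $O(\varepsilon^{-7}m\log^6(m/\varepsilon))$. The same time suffices for cost $(1+\varepsilon)Z_\gamma$, for any fixed $\gamma\ge1$.*

**Proof.** Apply Theorem 1 with accuracy $\varepsilon/2$, and answer each query by Dijkstra's algorithm in $O(m\log m)$ time. A last query gives the assignment. ∎

Two further consequences use known algorithms for a $(1+\eta)$-approximate single-source shortest-path tree. We need them for fixed $\eta$, in an undirected graph with $N$ vertices and polynomially bounded positive integer lengths. Such a tree can be computed with $\tilde O(m)$ work and polylogarithmic depth [14]. It can also be computed, with high probability, in polylogarithmically many passes over a stream of the edges, using $\tilde O(N)$ words of memory [2].

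**Corollary 10** *Fix $\varepsilon>0$, and suppose that the edge lengths are polynomially bounded positive integers. With high probability, an $(\alpha_*+\varepsilon)$-approximate solution of UFLP can be found*

*(a) with $\tilde O(m)$ work and polylogarithmic depth;*

*(b) in polylogarithmically many passes over the edges, with $\tilde O(N+n)$ words of memory.*

**Proof.** To answer a query, contract the vertices that carry $X$ to one source and compute an approximate shortest-path tree. The length of a tree path is the reported distance, and the original endpoint of its first edge gives the witness. In parallel, both are obtained by pointer jumping. In a stream, one extra pass recovers the original endpoints. The remaining operations listed in Section 3.5 have polylogarithmic depth and store $\tilde O(n)$ numbers. ∎

## 4 Linear and concave opening costs

In the *concave-cost* problem, facility $i$ costs $f_i(k)$ when it serves $k$ clients. Here $f_i$ is nondecreasing and concave on $\{0,\dots,n_c\}$, and $f_i(0)=0$. This includes the *linear-cost* problem, in which $f_i(k)=a_ik+b_i$ for $k>0$, with $a_i,b_i\ge0$.

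The reduction to UFLP in [12, Section 4 and Lemma 13] makes $n_c$ copies of every facility. Keeping only geometrically spaced copies preserves sparsity.

**Theorem 11** *Fix $\varepsilon>0$, and suppose that each value $f_i(k)$ can be evaluated in constant time. In the sparse graph model, a randomized algorithm finds an $(\alpha_*+\varepsilon)$-approximate solution of the concave-cost problem with high probability in $\tilde O(m)$ time.*

**Proof.** Choose $O(\varepsilon^{-1}\log n)$ integers $l\in[1,n_c]$ so that every integer $k\in[1,n_c]$ satisfies $l\le k\le(1+\varepsilon)l$ for one of them. For each facility $i$ and each chosen $l$, put
$$a_{il}=f_i(l)-f_i(l-1),\qquad b_{il}=f_i(l)-l\,a_{il}.$$
Both numbers are nonnegative. Attach a new leaf to the vertex of $i$ by an edge of length $a_{il}$, and place a facility of opening cost $b_{il}$ there. These new facilities and the original clients form a UFLP instance of size $\tilde O(m)$. Serving $k$ clients from the leaf costs $b_{il}+a_{il}k$ plus their distances to $i$.

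If $l\le k\le(1+\varepsilon)l$, then
$$b_{il}+a_{il}k\le(k/l)f_i(l)\le(1+\varepsilon)f_i(k).$$
So the optimum grows by a factor of at most $1+\varepsilon$.

Conversely, concavity gives $b_{il}+a_{il}k\ge f_i(k)$ for all $k$, and $f_i$ is subadditive. Hence moving all clients of the leaves of $i$ to $i$ itself does not raise the cost. Apply Corollary 9 and rescale $\varepsilon$. ∎

## 5 Conclusion

For every fixed $\varepsilon$, the factor $\alpha_*+\varepsilon$ for UFLP can be achieved on graphs in randomized quasi-linear time. The factor is optimal up to $\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the time is optimal up to polylogarithmic factors. We have not tried to minimize the powers of $\log m$ and $1/\varepsilon$.

Both phases depend on sampling, and we do not know a deterministic algorithm with the same guarantees. Our method also does not improve the factor 2 of [12] for soft capacities. That factor equals the integrality gap of the standard relaxation, so improving it requires a stronger lower bound on the optimum.

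## A Proof of Lemma 7

We first extract from the random set $H$ a matrix to which Theorem A applies. The bookkeeping after that adapts the single-facility calculation of [9, Lemma 3.3], with added error terms for (7) and for the approximate distances.

If $\omega=0$, the potential is $b$, which cannot increase. So assume $\omega>0$. Indices $i,t$ range over the support of $u$. Write $a=a(\theta,\omega)$ and $r_i=\max\{\tau_i,0\}$, and let $\phi,\phi'$ be the potentials before and after the step.

**The matrix.** Apply Lemma 4 to $\lambda u\le\lambda z$. Since $\omega\le1$, we have $1-e^{-\lambda\omega}=1-(1-\varepsilon)^\omega\ge\varepsilon\omega$. After thinning by an independent coin, we obtain disjoint events
$$E_t\subseteq\{t\in H\}\qquad\text{with}\qquad\Pr[E_t]=\varepsilon u_t.$$
Let $E_0$ be the event that none of them occurs. Define
$$q_{ti}=\mathbb E[X_i\mid E_t],\qquad\rho_i=\frac1\omega\sum_tu_tq_{ti}.$$

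We claim that
$$r_i(1-Pq_{ti})\le(1+\varepsilon)(d_i+d_t)\qquad\text{whenever }q_{ti}<1. \tag{9}$$
This is clear if $r_i=0$. Otherwise put $x=(1+\varepsilon)(d_i+d_t)$. On $E_t$ we have $\tilde d(i,H)\le x$, whatever else $H$ contains. So $q_{ti}\ge\kappa_{r_i}(x)$. If $q_{ti}<1$, this implies $q_{ti}\ge(1-x/r_i)/P$, which is (9).

In the other direction, the definition of the rules shows that $d(i,H)\le r_i(1-PX_i)$ whenever $X_i>0$. Hence
$$b'\le\min\{b,\ d_i+r_i(1-PX_i)\}\qquad\text{whenever }X_i>0. \tag{10}$$

**The events $E_t$.** On $E_t$, set $u_i'=(1-X_i)u_i$ if $ad_i<d_t$, and $u_i'=0$ otherwise. We have $b'\le d_t$, and $a(\theta,\cdot)$ is increasing. Therefore
$$\phi'\le d_t-\sum_iu_i(1-X_i)(d_t-ad_i)^+.$$
This bound is linear in the $X_i$, so we can take conditional expectations. Writing $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$, we get
$$\frac1\varepsilon\sum_t\mathbb E[\phi'-\phi;E_t]\le W-\omega aW-\omega(1-\omega)b-\sum_{i,t}u_iu_t(1-q_{ti})(d_t-ad_i)^+. \tag{11}$$

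**The event $E_0$.** On $E_0$, set $u_i'=(1-X_i)u_i$ for all $i$. Let $\Delta=\sum_iu_iX_i$ and $\Gamma=\sum_iu_id_iX_i$. Then
$$\phi'=(a-2P\Delta)(W-\Gamma)+(1-\omega+\Delta)b'.$$
The inequality $2X_iX_t\le X_i^2+X_t^2$ gives $2\Delta\Gamma\le\sum_iu_iX_i^2(W+\omega d_i)$. Together with $b'\le b$, this yields
$$\phi'-\phi\le\sum_iu_i\Bigl(X_ib'-X_i(ad_i+2PW)+PX_i^2(W+\omega d_i)\Bigr). \tag{12}$$

Put $\zeta_i=\mathbb E[X_i;E_0]/\varepsilon=\mathbb EX_i/\varepsilon-\omega\rho_i$. By (7),
$$1-\omega\rho_i-2\varepsilon\le\zeta_i\le1-\omega\rho_i.$$
Define $s_i\in[0,1]$ by $\mathbb E[X_i^2;E_0]=\varepsilon s_i\zeta_i$, with $s_i=0$ if $\zeta_i=0$. By (10) and the identity $1-\omega\rho_i=(1-\omega)+\omega(1-\rho_i)$,
$$\begin{aligned}\frac1\varepsilon\mathbb E[X_ib';E_0]&\le\zeta_i\min\{b,\ d_i+(1-Ps_i)r_i\}\\&\le(1-\omega)b+\omega(1-\rho_i)\bigl(d_i+(1-Ps_i)r_i\bigr).\end{aligned}$$

Now take expectations in (12), and replace $\zeta_i$ by $1-\omega\rho_i$ in its other two terms. In the positive term this only increases the bound. In the negative term it introduces an error of at most $2\varepsilon(a+2P\omega)W\le6\varepsilon W$. When we add (11), the terms containing $b$ cancel:
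$$\begin{aligned}\frac{\mathbb E\phi'-\phi}{\varepsilon}\le{}&W-\omega aW+6\varepsilon W+\omega\sum_iu_i(1-\rho_i)\bigl(d_i+(1-Ps_i)r_i\bigr)\\&+\sum_iu_i(1-\omega\rho_i)\bigl(Ps_i(W+\omega d_i)-ad_i-2PW\bigr)\\&-\sum_{i,t}u_iu_t(1-q_{ti})(d_t-ad_i)^+.\end{aligned} \tag{13}$$

If $W=0$, then all $d_i$ vanish, and (9) gives $(1-\rho_i)r_i=0$. The right side of (13) is then zero, which proves the lemma in this case.

**Applying Theorem A.** Suppose $W>0$. Give index $i$ probability $u_i/\omega$, and put
$$D_i=\frac{\omega d_i}{W},\qquad\mathcal R_i=\frac{\omega r_i}{(1+\varepsilon)W}.$$
Then $\mathbb E_iD_i=1$, and (9) becomes (2). Condition (2) implies $(1-q_{ti})\mathcal R_i\le D_i+D_t$ for all $t,i$, so $\mathbb E_i(1-\rho_i)\mathcal R_i\le2$. Consequently the factor $1+\varepsilon$ in $r_i$ contributes at most $2\varepsilon W$ to (13).

After division by $W$, the right side of (13) is thus at most
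$$\begin{aligned}&8\varepsilon+1+\omega-(1+\omega)a-2P\omega\\&\quad+\omega\,\mathbb E_i\Bigl[(1-Ps_i)(1-\rho_i)\mathcal R_i+\rho_i\bigl((a-1)D_i+2P\omega\bigr)\\&\qquad\qquad+(1-\omega\rho_i)Ps_i(D_i+1)-\mathbb E_t(1-q_{ti})(D_t-aD_i)^+\Bigr].\end{aligned}$$
Substitute $a-1=\mu+2P\omega$ and $\mathbb E_iPs_i(D_i+1)=2-\mathbb E_i(1-Ps_i)(D_i+1)$. The expression becomes
$$8\varepsilon+1+3\omega-(1+\omega)a-2P\omega+\omega\mathcal E.$$
Expanding in powers of $\omega-\theta$ and using both identities in (1), we find
$$1+3\omega-(1+\omega)a-2P\omega=\theta A''(\theta)(\omega-\theta)-2P(\omega-\theta)^2.$$
Theorem A gives $\omega\mathcal E\le2P(\omega-\theta)^2$. Hence
$$\mathbb E\phi'-\phi\le\varepsilon\,\theta A''(\theta)(\omega-\theta)\,W+8\varepsilon^2W.\qquad∎$$
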